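# Short proofs for translation-based bias correction at endpoints and boundaries

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs for the two bias corrections of Hall and Park (2002). The main result is their limit theorem for the translation bootstrap, applied to a nondecreasing boundary of a planar Poisson process. We prove it at any point where the boundary has a positive derivative and the intensity has a positive limit from within the support. The range of translations must shrink to zero, with length of larger order than $n^{-1/2}$. These assumptions are weaker than theirs. The proof uses a deterministic lemma about two squares, one coupling, and the variance of a sample mean. Their expansion for the univariate endpoint problem is false as printed. We prove a corrected version under their assumptions, which include three derivatives and a positive density at the endpoint, after reversing the sign in their definition of the translation.

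*AMS subject classifications.* Primary 62G07; secondary 62G20, 60G55.

*Key words and phrases.* Bias estimation, coupling, free disposal hull, frontier estimation, spacings, translation bootstrap.

## 1. Introduction

An edge estimator built from the outermost observations typically has a bias as large as its standard deviation. Hall and Park (2002), henceforth HP, proposed two remedies based on translation. Their Theorems 5.1 and 5.4 are the principal results on these methods, and we give direct proofs for both. We do not treat their Theorems 5.2 and 5.3, on minimax rates and density estimation.

The first method, recalled in Section 2, estimates the bias of a sample maximum by a weighted sum of spacings, with a random shift inside the kernel. HP's Theorem 5.1 cannot be proved as it stands, because the shift is defined with the wrong sign and one second-order coefficient is incorrect. We give a counterexample and prove the corrected expansion under the same conditions. Summing by parts at the outset removes the need to expand second differences of order statistics.

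The second method, recalled in Section 3, lowers a boundary estimate into the data, re-estimates it, and averages the errors over the translations. We prove HP's Theorem 5.4 in full. Their outline passes through five auxiliary Poisson processes, a conditioning argument, and laws of large numbers for dependent variables. We instead sample finitely many translations at random. The sampled translations are far apart, so they involve disjoint windows of the data, and one coupling gives their joint limit. The error caused by sampling is that of a mean of independent variables. A single geometric lemma supplies both the localization and the moment bound that this requires.

Coupling the neighborhoods of random locations with independent homogeneous Poisson processes is an established technique; see Penrose and Yukich (2003) and Penrose (2007). Approximating a random average by a finite sample is familiar from the theory of exchangeability. Our contribution is to apply these ideas to an estimator whose terms all depend on the same random curve. The rescaling and the limit model are HP's. The free disposal hull is due to Deprins, Simar and Tulkens (1984). For its asymptotics see Park, Simar and Weiner (2000), and for a multivariate interpolated version see Jeong and Simar (2006). We know of no other proof of HP's Theorem 5.4.

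In one dimension, our treatment of scaled spacings as exponential variables with a slowly changing mean follows Beirlant, Dierckx, Goegebeur and Matthys (1999) and Feuerverger and Hall (1999). Boundary kernels involving the derivative of the kernel, like the one that emerges below, appear in Jones (1993).

## 2. One dimension: The translated kernel

Let $X_{(1)}\le\cdots\le X_{(n)}$ be an ordered random sample from a distribution $F$ with finite upper endpoint $a$. The quantity to be estimated is $\beta=E(a-X_{(n)})$. With $D_i=X_{(n-i+1)}-X_{(n-i)}$ and sums over $i\ge1$, put

$$
\hat\beta_m=\frac{\sum_i D_iK\{(i+\hat\alpha)/m\}}{\sum_iK(i/m)},\qquad
\hat\alpha=-m\,\frac{\sum_i(D_{i+1}-D_i)\,iK(i/m)}{\sum_iD_iK'(i/m)}. \tag{2.1}
$$

This is the estimator analyzed in Section 6.1 of HP, rewritten for an upper endpoint. Their defining formula (2.3) has $D_i-D_{i+1}$ in the numerator, and so gives $-\hat\alpha$.

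## 3. Two dimensions: The translation bootstrap

**3.1. The interpolated hull.** A *configuration* $\omega$ is a locally finite subset of the plane in which no two points share a coordinate. Its *boundary points* are those with no other point above and to the left. The linearly interpolated free disposal hull $L_\omega$ joins consecutive boundary points by segments. Outside their range it equals $\sup\{y':(x',y')\in\omega,\ x'\le x\}$. Thus $L_\omega$ is nondecreasing.

Given $x$, take the highest point of $\omega$ with abscissa at most $x$, and then the leftmost point higher than that one. We call these the *vertices at $x$*. When they exist they are the consecutive boundary points on either side of $x$, and $L_\omega(x)$ is read from the segment joining them.

**3.2. The correction.** For two configurations define

$$
\Delta(\omega,\omega')=L_\omega(0)-L_{\omega''}(0),\qquad \omega''=\{(x,y)\in\omega':y\le L_\omega(x)\}.
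$$

The data form a Poisson process $\mathcal P$ below a curve $g$, and $\hat g=L_{\mathcal P}$. HP lower $\hat g$ by $y$, recompute the hull from the data beneath the lowered curve, and record the gap. Lowering the curve is equivalent to raising the data. Hence, with $\mathcal P^y=\mathcal P+(0,y)$, the gap at $0$ is $\Delta_y=\Delta(\mathcal P,\mathcal P^y)$, and their estimators are

$$
\hat\beta_{uv}(0)=\frac1{v-u}\int_u^v\Delta_y\,dy,\qquad \check g(0)=\hat g(0)+\kappa\hat\beta_{uv}(0).
$$

The constant $\kappa$ comes from a limit model. Let $\mathcal Q_0,\mathcal Q_1,\ldots$ be independent Poisson processes of unit intensity, $\mathcal Q_0$ on the half-plane $y\le x$ and the others on the whole plane. Set

$$
\bar g=L_{\mathcal Q_0},\qquad \bar\Delta_j=\Delta(\mathcal Q_0,\mathcal Q_j),\qquad \bar\beta(0)=E(\bar\Delta_1\mid\mathcal Q_0),\qquad \kappa=-\frac{E\bar g(0)}{E\bar\beta(0)}.
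$$

## 4. Theoretical properties

**4.1. Endpoints.** Conditions $(\mathrm C_1)$ are those of HP:

- For some $\varepsilon>0$, $E|X|^\varepsilon<\infty$ and $F$ has three continuous derivatives on $[a-\varepsilon,a)$, understood to have finite limits at $a$. Also $F(a-)=1$ and $f(a-)>0$, where $f=F'$.
- $K$ is continuously differentiable on the real line and vanishes on $[1,\infty)$, with $K(0)\ne0$ and $\int_0^1K>0$.
- $m\to\infty$ and $h=m/n\to0$.

Write $G=F^{-1}$ and

$$
q_1=-\frac{G''(1-)}{G'(1-)},\qquad q_2=\frac{G'''(1-)}{2G'(1-)},\qquad K_m=-\frac1m\sum_iK'(i/m),
$$

$$
\kappa_j=\int_0^\infty u^jK(u)\,du,\qquad \tau^2=\int_0^\infty\{2K(u)+uK'(u)\}^2\,du.
$$

Note that $K_m\to K(0)$.

**Theorem 4.1.** *Under $(\mathrm C_1)$, $\beta=\{nf(a-)\}^{-1}+O(n^{-2})$, and the estimator (2.1) satisfies*

$$
\begin{aligned}
\frac{\hat\beta_m}{\beta}=1&+\frac{\tau N_n}{\kappa_0m^{1/2}}
-h^2\left\{\frac{q_2\kappa_2}{\kappa_0}+\frac{q_1^2\kappa_1^2K'(0)}{2\kappa_0K(0)^2}\right\}\\
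&+h\,\frac{q_1\kappa_1}{\kappa_0}\left\{1-\frac{K(0)}{K_m}\right\}+o_p(h^2),
\end{aligned}\tag{4.1}
$$

*where $N_n\to N(0,1)$ in distribution.*

The term involving $K_m$ is a discretization error, absent from HP's formula. If $K'$ has bounded variation on $[0,1]$, it is $O(h/m)$ and can be absorbed into $N_n$. In that case $m\asymp n^{4/5}$ gives HP's relative error $O_p(n^{-2/5})$.

HP's formula (5.1) also has $+q_1^2\kappa_1/K(0)$ where (4.1) has $-q_1^2\kappa_1^2K'(0)/\{2\kappa_0K(0)^2\}$. The discrepancy arises because their proof treats $\hat\alpha/m$ as $O_p(m^{-1/2}+h^2)$, although it contains a term of order $h$.

For a counterexample to the printed statement, take their simulation model, $f(x)=\frac32-x$ on $(0,1)$ with the biweight kernel, and let $m=\lfloor n^{9/10}\rfloor$. Then $q_1=-4$, $K'(0)=0$, $\kappa_1/K(0)=1/6$ and $m^{-1/2}=o(h^2)$. By (4.1),

$$
h^{-2}(\hat\beta_m/\beta-1)\to-q_2\kappa_2/\kappa_0
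$$

in probability, whereas their formula gives a limit larger by $8/3$. With the sign in their (2.3) this quantity diverges, by (5.6) below.

**4.2. Boundaries.** Let $\mathcal P$ be a locally finite Poisson process with intensity $n\lambda$, where $\lambda(x,y)=0$ for $y>g(x)$. Conditions $(\mathrm C_2)$ are:

- $g$ is nondecreasing, and is differentiable at $0$ with $s=g'(0)>0$.
- $\lambda(x,y)\to\lambda_0\in(0,\infty)$ as $(x,y)\to(0,g(0))$ with $y\le g(x)$.
- $0\le u<v\to0$ and $n^{1/2}(v-u)\to\infty$.

**Theorem 4.2.** *Under $(\mathrm C_2)$,*

$$
n^{1/2}\big(\hat g(0)-g(0),\ \hat\beta_{uv}(0)\big)\to(s/\lambda_0)^{1/2}\big(\bar g(0),\ \bar\beta(0)\big)
$$

*in distribution. Consequently $n^{1/2}\{\check g(0)-g(0)\}\to(s/\lambda_0)^{1/2}Q_2$ in distribution, where $Q_2=\bar g(0)+\kappa\bar\beta(0)$ has mean zero.*

This contains HP's Theorem 5.4, which further assumes that $g'$ and $\lambda$ are continuous near the point, the latter within the support, and that $u=o(v)$.

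That $EQ_2=0$ is the definition of $\kappa$, provided $E\bar\beta(0)\neq0$. HP assert that $\kappa$ exists and evaluate it by simulation. Since $\bar\Delta_1$ can be negative, we supply a proof.

**Proposition 4.3.** *We have $E\bar g(0)=-5\sqrt{2\pi}/16$ and $0<E\bar\beta(0)<\infty$. Hence $0<\kappa<\infty$.*

The value of $E\bar g(0)$ is stated in HP.

## 5. Technical details

### 5.1. Proof of Theorem 4.1

We have $\beta=\int_{-\infty}^aF^n$. Fix $b<a$ close to $a$. Since $F(b)<1$ and $F(x)=O(|x|^{-\varepsilon})$ as $x\to-\infty$, the integral over $(-\infty,b)$ is exponentially small. The rest equals $\int_{F(b)}^1t^nG'(t)\,dt=G'(1-)/n+O(n^{-2})$, which is the first claim.

*Spacings.* Put $\rho=m^{-1/2}+h^2$ and $p(u)=1+q_1hu+q_2h^2u^2$. Sums below run over $1\le i\le2m$. Represent the sample as $X_{(n-i+1)}=G(1-S_i/S_{n+1})$, where $S_i=Z_0+\cdots+Z_{i-1}$ and the $Z_i$ are independent standard exponentials. Kolmogorov's inequality gives $\max_i|S_i-i|=O_p(n^{1/2})$. By the mean value theorem, uniformly in $i\le 2m$,

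$$
V_i:=\frac{nD_i}{G'(1-)}=Z_i\left\{\frac{G'(1-i/n)}{G'(1-)}+O_p(n^{-1/2})\right\}=Z_i\{p(i/m)+o_p(\rho)\}.
$$

Let $\zeta_i=(Z_i-1)p(i/m)$. These variables are independent and centered, with variances tending uniformly to $1$. For any uniformly bounded weights $c_i$, random or not,

$$
m^{-1}\sum c_iV_i=m^{-1}\sum c_i\,p(i/m)+m^{-1}\sum c_i\zeta_i+o_p(\rho). \tag{5.1}
$$

*The shift.* Put $w_i=iK(i/m)-(i-1)K\{(i-1)/m\}$, which equals $K(i/m)+(i/m)K'(i/m)+o(1)$ uniformly. Summation by parts gives $\delta:=\hat\alpha/m=A/B$, where

$$
A=m^{-1}\sum w_iV_i,\qquad B=m^{-1}\sum K'(i/m)V_i.
$$

It also gives $m^{-1}\sum w_ip(i/m)=-\int_0^\infty uK(u)p'(u)\,du+O(m^{-1})$. Using (5.1) and $\int_0^\infty uK'(u)\,du=-\kappa_0$, we obtain

$$
\begin{aligned}
A&=-q_1\kappa_1h-2q_2\kappa_2h^2+m^{-1}\sum w_i\zeta_i+o_p(\rho),\\
B&=-K_m-q_1\kappa_0h+o_p(h)+O_p(m^{-1/2}).
\end{aligned}\tag{5.2}
$$

Therefore

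$$
\delta=q_1\kappa_1h/K_m+O_p(\rho). \tag{5.3}
$$

*The shifted sum.* Define

$$
J(t)=\int_0^\infty K(u+t)p(u)\,du,\qquad M(t)=m^{-1}\sum K'(i/m+t)\zeta_i.
$$

Since $E\int_{-1}^1M^2=O(m^{-1})$, the Cauchy–Schwarz inequality gives $\int_0^tM=o_p(m^{-1/2})$ for any random $t=o_p(1)$. Apply (5.1) with $c_i=K(i/m+t)$, noting that the Riemann sum for $J(t)$ has error $O(m^{-1})$ uniformly in $|t|\le1$. For such random $t$ this yields

$$
m^{-1}\sum K(i/m+t)V_i=J(t)+m^{-1}\sum K(i/m)\zeta_i+o_p(\rho). \tag{5.4}
$$

When $|t|\le 1$, terms with $i>2m$ vanish, so the truncation loses nothing.

Integration by parts gives $J'(t)=-K(t)-\int_0^\infty K(u+t)p'(u)\,du$. Thus $J''(t)=-K'(t)+O(h)$ uniformly in $|t|\le1$, and

$$
J(\delta)=\kappa_0+q_1\kappa_1h+q_2\kappa_2h^2-\delta\{K(0)+q_1\kappa_0h\}-\tfrac12K'(0)\delta^2+o_p(\rho). \tag{5.5}
$$

By (5.2), (5.3) and $\delta B=A$, the term linear in $\delta$ equals $A+\delta\{K_m-K(0)\}+o_p(\rho)$. Substituting for $A$ and $\delta$, we find that (5.4) at $t=\delta$ equals

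$$
\begin{aligned}
\kappa_0&+m^{-1}\sum\{K(i/m)+w_i\}\zeta_i-h^2\left\{q_2\kappa_2+\frac{q_1^2\kappa_1^2K'(0)}{2K(0)^2}\right\}\\
&+q_1\kappa_1h\left\{1-\frac{K(0)}{K_m}\right\}+o_p(\rho).
\end{aligned}
$$

By Lyapunov's theorem, $m^{1/2}$ times the second term converges in distribution to $N(0,\tau^2)$. To obtain $\hat\beta_m/\beta$, divide by $m^{-1}\sum K(i/m)=\kappa_0+O(m^{-1})$ and by $n\beta/G'(1-)=1+O(n^{-1})$. Split $o_p(\rho)$ as $o_p(m^{-1/2})+o_p(h^2)$ and absorb the first part into $N_n$. This proves (4.1). ∎

Taking $t=-\delta$ in (5.4) shows that, with the sign printed in HP's (2.3),

$$
\hat\beta_m/\beta=1+2q_1\kappa_1h/\kappa_0+o_p(h)+O_p(m^{-1/2}). \tag{5.6}
$$

### 5.2. Proof of Theorem 4.2

We begin with two deterministic facts.

**Lemma 5.1.** *Let $\omega$ lie on or below the graph of a nondecreasing function $\psi$ satisfying $|\psi(t)-t|\le r$ for $|t-x|\le4r$. Suppose $\omega$ meets both squares*

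$$
(x-r,\,x)\times(x-3r,\,x-2r),\qquad (x+3r,\,x+4r)\times(x+r,\,x+2r).
$$

*Then the vertices at $x$ exist, lie in $R=[x-4r,x+4r]\times[x-5r,x+5r]$, and are also the vertices of $\omega\cap R$. In particular $|L_\omega(x)-x|\le5r$.*

*Proof.* Take $x=0$. Let $S$ consist of the points of $\omega$ with abscissa at most $4r$ and ordinate greater than $-3r$. Since $\psi(-4r)\le-3r$ and $\psi(4r)\le5r$, we have $S\subset R$, so $S$ is finite. The point in the first square shows that the left vertex exists and is in $S$. Its height is at most $\psi(0)\le r$, so the point in the second square is higher. Hence the right vertex also exists and is in $S$. Deleting points outside $S$ changes neither vertex. ∎

Put $W_r=[-25r,25r]^2$. Call a configuration *$r$-dense* if it meets every open axis-parallel square of side $r$ contained in $W_r\cap\{y\le x-r\}$.

**Lemma 5.2.** *Let $\omega$ and $\omega'$ be $r$-dense, with $\omega$ on or below a nondecreasing $\psi$ satisfying $|\psi(t)-t|\le r$ for $|t|\le25r$. Then $|L_\omega(0)|\le5r$ and $|\Delta(\omega,\omega')|\le30r$. Both quantities are determined by $\omega\cap W_r$ and $\omega'\cap W_r$, by a rule not depending on $\psi$.*

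*Proof.* Lemma 5.1 applies to $\omega$ at every $x\in[-20r,20r]$. On this interval, therefore, $L_\omega$ is determined by $\omega\cap W_r$ and $|L_\omega(x)-x|\le5r$.

Now apply Lemma 5.1 to $\omega''$ at $x=0$, with $L_\omega$ in place of $\psi$ and $5r$ in place of $r$. The two squares lie in $W_r$ and below the line $y=x-5r$. So they meet $\omega'$ and lie beneath $L_\omega$, and hence they meet $\omega''$. It follows that $|L_{\omega''}(0)|\le25r$, and that $L_{\omega''}(0)$ is determined by the part of $\omega''$ in $[-20r,20r]\times[-25r,25r]$. That part is determined by $\omega\cap W_r$ and $\omega'\cap W_r$. ∎

*Rescaling.* The hull commutes with the map

$$
(x,y)\mapsto\big((n\lambda_0s)^{1/2}x,\ (n\lambda_0/s)^{1/2}\{y-g(0)\}\big).
$$

Apply this map, keep the same notation for the data, the estimators and $u,v$, and write $g_n$ and $\lambda_n$ for the new boundary and intensity. We must show that $(\hat g(0),\hat\beta_{uv}(0))\to(\bar g(0),\bar\beta(0))$.

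Now $v-u\to\infty$, while the square $[-27v,27v]^2$ shrinks to a point in the original coordinates. Hence

$$
\begin{aligned}
g_n(t)/t&\to1\quad\text{uniformly in }0<|t|\le27v,\\
\lambda_n&\to1\quad\text{uniformly on the part of }[-27v,27v]^2\text{ below }g_n.
\end{aligned}\tag{5.7}
$$

Take $n$ so large that both errors are at most $1/25$. Then $g_n$ can serve as $\psi$ in Lemma 5.2 for every $r\le v$.

*Moments.* There is an absolute constant $C$ such that, for $0<r\le v$ and $0\le y\le v$,

$$
P\{\mathcal P^z\text{ is $r$-dense for all }z\in[y,y+r]\}\ge1-Ce^{-r^2/8}. \tag{5.8}
$$

Indeed, each square that $\mathcal P$ is required to meet contains a cell of a fixed grid of mesh $r/2$. A bounded number of cells arise in this way. Each lies below $g_n$ and has mean count at least $r^2/8$. For the same reason, each $\mathcal Q_j$ is $r$-dense with probability at least $1-Ce^{-r^2/8}$, for every $r>0$.

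Let $\Delta_y^*=\Delta_y$ when $|\Delta_y|\le30v$, and $\Delta_y^*=0$ otherwise. Let $\beta^*$ be the average of $\Delta_y^*$ over $(u,v)$. Lemma 5.2 and (5.8), with $r=v$ and $y=0$, show that

$$
P\{\beta^*=\hat\beta_{uv}(0)\}\to1.
$$

They also give $P(|\Delta_y^*|>30r)\le2Ce^{-r^2/8}$ for $r\le v$, and this bound is trivial for $r>v$. The same bound holds for $\bar\Delta_1$. Thus, for an absolute constant $C_1$,

$$
\sup_{0\le y\le v}E(\Delta_y^*)^2\le C_1,\qquad E\bar\Delta_1^2\le C_1. \tag{5.9}
$$

*Coupling.* Fix $k$. Let $y_1,\ldots,y_k$ be independent and uniform on $(u,v)$, independent of $\mathcal P$, and put $y_0=0$. We claim that

$$
(\hat g(0),\Delta^*_{y_1},\ldots,\Delta^*_{y_k})\to(\bar g(0),\bar\Delta_1,\ldots,\bar\Delta_k)\quad\text{in total variation}. \tag{5.10}
$$

Fix $r$. Since $v-u\to\infty$, with probability tending to $1$ the numbers $y_0,\ldots,y_k$ are more than $51r$ apart. Condition on such values. The processes $\mathcal P^{y_j}\cap W_r$, $0\le j\le k$, come from disjoint windows, so they are independent Poisson processes. For $j\ge1$ the window lies wholly below $g_n$. By (5.7), their intensities converge in $L^1(W_r)$ to those of $\mathcal Q_j\cap W_r$, uniformly in the conditioning values.

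Poisson processes with intensities $\mu$ and $\mu'$ can be coupled to coincide except with probability at most $\int|\mu-\mu'|$, by letting them share a component of intensity $\min(\mu,\mu')$. So we may arrange that $\mathcal P^{y_j}\cap W_r=\mathcal Q_j\cap W_r$ for all $j\le k$, with probability tending to $1$. If these configurations are also $r$-dense, and $v\ge r$, Lemma 5.2 makes the two vectors in (5.10) equal. The upper limit of the total variation distance is therefore at most $(k+1)Ce^{-r^2/8}$. Letting $r\to\infty$ proves the claim.

*Averaging.* Given $\mathcal P$, the $\Delta_{y_j}^*$ are independent with mean $\beta^*$. Given $\mathcal Q_0$, the $\bar\Delta_j$ are independent with mean $\bar\beta(0)$. By (5.9),

$$
E\Big(\frac1k\sum_{j=1}^k\Delta^*_{y_j}-\beta^*\Big)^2\le\frac{C_1}k,\qquad
E\Big(\frac1k\sum_{j=1}^k\bar\Delta_j-\bar\beta(0)\Big)^2\le\frac{C_1}k .
$$

Combining these bounds with (5.10), for every bounded 1-Lipschitz function $\phi$ we get

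$$
\limsup_{n\to\infty}\big|E\phi(\hat g(0),\beta^*)-E\phi(\bar g(0),\bar\beta(0))\big|\le2(C_1/k)^{1/2}.
$$

Since $k$ is arbitrary and $\beta^*=\hat\beta_{uv}(0)$ with probability tending to $1$, the joint convergence follows. The remaining assertions follow from the definitions of $\check g$ and $\kappa$. ∎

### 5.3. Proof of Proposition 4.3

By Lemma 5.2 and the tail bounds above, $\bar g(0)$ and $\bar\Delta_1$ are integrable. The proof of that lemma also shows that $\bar g$ is almost surely a continuous increasing bijection of the line. It satisfies $\bar g(x)<x$ everywhere.

Let $\psi$ be either the identity or $\bar g$. Let $\gamma$ be the hull of the points of $\mathcal Q_1$ below $\psi$, with vertices $(X,Y)$ and $(X',Y')$ at $0$, and put $I=[X,X')$. In the first case $\gamma(0)$ has the law of $\bar g(0)$. In the second, $\gamma(0)=\bar g(0)-\bar\Delta_1$.

In both cases the law of the polygon $\gamma$ is invariant under diagonal shifts. The depth $d(x)=x-\gamma(x)\ge0$ therefore obeys the standard mass-transport identity

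$$
E\Big\{\frac1{|I|}\int_Id(x)\,dx\Big\}=\int E\Big\{\frac{1(-x\in I)}{|I|}\,d(0)\Big\}\,dx=Ed(0).
$$

As $d$ is linear on $I$, this gives $-E\gamma(0)=\frac12E\{(X-Y)+(X'-Y')\}$.

Given $\psi$ and $Y$, the variable $X$ is uniform on $(\psi^{-1}(Y),0)$. Given $\psi$, $Y$ and $X'$, the variable $Y'$ is uniform on $(Y,\psi(X'))$. Since $\psi(x)\le x$,

$$
-E\gamma(0)\ge\tfrac14E\{|Y|+(X'-Y)\},
$$

with equality for the identity and strict inequality for $\bar g$.

Consider the region below $\psi$ and above level $Y$. Its parts to the left of $0$ and to the left of $X'$ have areas $\xi$ and $\xi+\xi'$, where $\xi$ and $\xi'$ are independent standard exponentials. These parts lie in triangles of areas $Y^2/2$ and $(X'-Y)^2/2$, and fill them when $\psi$ is the identity. Hence

$$
-E\gamma(0)\ge\frac{\sqrt2}4\Big\{\Gamma\big(\tfrac32\big)+\Gamma\big(\tfrac52\big)\Big\}=\frac{5\sqrt{2\pi}}{16},
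$$

again with equality for the identity and strict inequality for $\bar g$. The first case evaluates $E\bar g(0)$. The second then gives $E\bar\beta(0)=E\bar\Delta_1>0$. ∎
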